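\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ques}{Question}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\pair}[2]{\langle#1,#2\rangle}
\newcommand{\vv}[1]{\overrightarrow{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Lorentzian Quasilinearization and Jordan Algebras\\ in Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasilinearization of a Hadamard space extends to a symmetric bilinear form on the span of its dual space, and this form is positive definite exactly when the space is flat. We determine all geodesically complete Hadamard spaces for which the form is Lorentzian, that is, has one negative square. Up to a Hilbert factor, they are the non-flat Euclidean cones over disjoint unions of points, spheres, real, complex and quaternionic projective spaces, and Cayley planes. The dual of such a cone spans a Jordan algebra, whose product we construct from the metric. No smoothness, local compactness or bound on the dimension is assumed. We also decide which of these spaces are reflexive in the sense of Kumam and Chaipunya.
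\end{abstract}

\section{Introduction}

The quasilinearization of a metric space $(X,\rho)$, studied by Berg and Nikolaev \cite{BN}, assigns to two ordered pairs of points the number
\[
\pair{\vv{uv}}{\vv{xy}}:=\tfrac12\left[\rho^2(u,y)+\rho^2(v,x)-\rho^2(u,x)-\rho^2(v,y)\right].
\]
A geodesic space is CAT(0) if and only if this product obeys the Cauchy--Schwarz inequality. Kakavandi and Amini \cite{KA} built from it a dual space $X^*$, whose linear span was introduced in \cite{CK}. In their study of equilibrium problems, Kumam and Chaipunya \cite{KC} use the product in place of an inner product. They single out two hypotheses under which it behaves especially well. One is \emph{flatness}, which makes it affine along geodesics. The other is \emph{reflexivity}, a weak compactness property.

One may ask how far the product really is from an inner product. It is positive on each nonzero element of $X^*$, but need not be positive on sums. If $x,y,z$ are the tips of a tripod with centre $o$ and unit legs, then $\vv{ox}+\vv{oy}+\vv{oz}$ has square $-3$. We call the number of negative squares of the product on the span of $X^*$ the \emph{index} of $X$. By Schoenberg's criterion \cite{Sch}, the Hadamard spaces of index zero are the closed convex subsets of Hilbert spaces, and these are exactly the flat ones (see \cite[Section 3]{MRY}). This leads to the following problem:
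\[
\text{Which Hadamard spaces have index one?}
\]
Equivalently, which non-flat Hadamard spaces have all their finite subsets realized in Minkowski spaces, with squared distances as squared intervals?

Signatures of squared distance matrices of general metric spaces were studied by Kroshnin, Ma and Stepanov \cite{KMS}, and finite configurations in Minkowski space by Goel and Kurata \cite{GK}. For Hadamard spaces we know of no classification beyond index zero. The closest earlier result is in submanifold geometry. By Sakamoto's classification \cite{Sa}, a complete connected submanifold of Euclidean space with planar geodesics is an affine subspace, a sphere, or a Veronese embedded projective space. The compact ones are the manifolds of primitive idempotents of simple Euclidean Jordan algebras \cite{Hi}. In our problem the ambient form is indefinite, the dimension may be infinite, and the space turns out never to be smooth.

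We solve the problem for all geodesically complete Hadamard spaces. By Theorem \ref{thm:main}, such a space has index one if and only if it is isometric to $H\times C(Z)$. Here $H$ is a Hilbert space, and $C(Z)$ is the Euclidean cone over a disjoint union $Z$ of points, spheres and projective spaces of diameter $\pi$ that contains three points at mutual distance $\pi$. The tripod with infinite legs is the smallest example. Another is the set of positive operators of rank at most one on a complex Hilbert space of dimension at least three, with the trace-norm distance.

The main new step is to find the vertex of the cone. We show that a geodesic line, viewed inside the dual, is a branch of a hyperbola. The points of the \emph{other} branch need not belong to the space, but they define distance functions on it, and these force a singular point. The algebraic step uses ideas from the theory of axial algebras: the reflections attached to idempotents (see \cite{GSS}), and Desmet's passage from families of such reflections, through derivations, to the Jordan identity \cite{De}.

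Section \ref{sec:prelim} fixes notation and describes the model spaces. Geodesics are analysed in Section \ref{sec:geod}. We obtain the cone structure in Section \ref{sec:cone} and the Jordan product in Section \ref{sec:jordan}. Section \ref{sec:class} contains the classification and its consequence for reflexivity.

\section{Preliminaries and Model Spaces}\label{sec:prelim}

\subsection{Hadamard spaces}

Let $(X,\rho)$ be a Hadamard space, that is, a complete CAT(0) space. Geodesics have unit speed, and a \emph{line} is a geodesic defined on $\R$. The space is \emph{geodesically complete} if every nontrivial segment lies on a line. It has a \emph{line factor} if it is isometric to a product $\R\times X'$. We use the following standard facts, in which $\gamma$ is a geodesic.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} The function $t\mapsto\rho^2(y,\gamma(t))-t^2$ is convex for each $y\in X$.
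\item\label{H2} If $\gamma$ runs from $x=\gamma(0)$ to $y$ and $z\ne x$, then the right derivative of $\rho^2(z,\gamma(t))$ at $0$ is $-2\rho(x,z)\cos\angle_x(y,z)$ \cite[II.3.6]{BH}.
\item\label{H3} $|\pair{\vv{uv}}{\vv{xy}}|\le\rho(u,v)\rho(x,y)$ \cite{BN}.
\item\label{H4} $X$ is the product of a Hilbert space and a Hadamard space without line factor. It has a line factor if it admits a nontrivial isometry of constant displacement, or if it is covered by lines at finite Hausdorff distance from one line \cite[II.6.15, II.2.14]{BH}.
\end{enumerate}

\subsection{The dual space and its index}

Extend the quasilinearization bilinearly to formal linear combinations of the symbols $\vv{xy}$, and let $V$ be the quotient by the radical. Two elements $s\vv{uv}$ and $t\vv{xy}$ of $X^*$ are equal exactly when they agree in $V$ \cite[Lemma 2.1]{KA}, so $V$ is the linear span of $X^*$. It carries a nondegenerate symmetric form $\pair\cdot\cdot$. We write $Q(v):=\pair vv$ and call $v$ \emph{null} if $Q(v)=0$.

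\begin{dfn}
The \emph{index} of $X$ is the supremum of the dimensions of the subspaces of $V$ on which $Q$ is negative definite.
\end{dfn}

We have $\vv{xy}+\vv{yz}=\vv{xz}$ in $V$. After choosing a base point $o$, we identify $x$ with $\vv{ox}$. Then
\[
X\subset V,\qquad \vv{xy}=y-x,\qquad Q(y-x)=\rho^2(x,y).
\]
Every function $\pair v\cdot$ is Lipschitz on $X$ by \ref{H3}. We put no topology on $V$, and differentiate only curves that lie in finite-dimensional subspaces.

The space $V$ of a product is the orthogonal sum of those of the factors, so a Hilbert factor does not change the index. If the index is one, then
\begin{equation}\label{eq:L}
Q(v)<0\implies Q\text{ is positive definite on }v^\perp .
\end{equation}
In that case orthogonal null vectors are linearly dependent, since every plane meets $v^\perp$ nontrivially.

\subsection{The model spaces}

\begin{dfn}
An \emph{elementary link} is one of the following sets, with the indicated kernel $(x|y)\in[0,1]$:
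\begin{enumerate}[label=(\roman*)]
\item a single point, with $(x|x)=1$;
\item the unit sphere of a real Hilbert space of dimension at least $2$, with $(x|y)=\frac12(1+x\cdot y)$;
\item the projective space of a Hilbert space of dimension at least $3$ over $\R$, $\mathbb C$ or $\mathbb H$, or the Cayley plane, with $(x|y)=\operatorname{Re}\tr(xy)$. Here points are regarded as orthogonal projections of rank one.
\end{enumerate}
A \emph{model link} is a disjoint union $Z$ of any family of elementary links, with $(x|y)=0$ for points in different members. Two points are \emph{opposite} if $(x|y)=0$.
\end{dfn}

The formula $\cos^2(d(x,y)/2)=(x|y)$ defines a metric $d\le\pi$ on $Z$. On spheres and projective spaces it is the usual metric, scaled to diameter $\pi$. The Euclidean cone $C(Z)=\{sx: s\ge0,\ x\in Z\}$ has the metric
\begin{equation}\label{eq:cone}
\rho^2(sx,ty)=s^2+t^2-2st\cos d(x,y)=(s+t)^2-4st\,(x|y).
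\end{equation}

\begin{prop}\label{prop:models}
If a model link $Z$ contains three mutually opposite points, then $C(Z)$ is a geodesically complete Hadamard space of index one.
\end{prop}
\begin{proof}
The finite-dimensional spheres and projective spaces above have curvature at most $1$ and no closed geodesic shorter than $2\pi$. Hence they are CAT(1) \cite[II.1A.6, II.4.16]{BH}, and the cone over a compact model link is CAT(0) by Berestovskii's theorem \cite[II.3.14]{BH}. Every finite subset of $C(Z)$ lies in an isometrically embedded cone of this kind. Thus $C(Z)$ is geodesic and satisfies the Cauchy--Schwarz inequality, so it is CAT(0). It is complete because $Z$ is.

Two distinct non-opposite points of $Z$ lie on an isometrically embedded circle of length $2\pi$, whose cone is a Euclidean plane. Every point has an opposite, and the cone over two opposite points is a line. This gives geodesic completeness.

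With the vertex as base point, $Z$ spans $V$ and $\pair xy=2(x|y)-1$ on $Z$. The kernel $(x|y)$ is positive semidefinite, so the index is at most one. The sum of three mutually opposite points has square $-3$.
\end{proof}

\subsection{Jordan algebras}

A \emph{Jordan algebra} is a commutative real algebra $A$ in which the multiplication operators $L_a$ and $L_{a^2}$ commute for every $a$. For an idempotent $e$, let $A_\lambda(e)$ be the $\lambda$-eigenspace of $L_e$. A nonzero idempotent $e$ is an \emph{atom} if $A_1(e)=\R e$. The first two facts below hold in any dimension \cite[Part II, Chapters 8 and 13]{Mc}.
\begin{enumerate}[label=(J\arabic*)]
\item\label{J1} $A=A_0(e)\oplus A_{1/2}(e)\oplus A_1(e)$, so $2L_e^2-L_e$ is the projection onto the subalgebra $A_1(e)$. If $p\in A_1(e)$ is idempotent, then $A_1(p)\subset A_1(e)$.
\item\label{J2} Let $e=e_1+\dots+e_m$, where the $e_i$ are idempotents with $e_ie_j=0$ for $i\neq j$. Put $A_{ii}=A_1(e_i)$ and $A_{ij}=A_{1/2}(e_i)\cap A_{1/2}(e_j)$. Then $A_1(e)=\bigoplus_{i\le j}A_{ij}$, and summands with disjoint index sets annihilate each other. For distinct $i,j,k$ and $a\in A_{ij}$, $c\in A_{jk}$, we have $a^2\in A_{ii}+A_{jj}$, $ac\in A_{ik}$ and $2a(ac)=a^2c$.
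\item\label{J3} (\cite{JNW}; see \cite[Chapters III and V]{FK}) A finite-dimensional unital Jordan algebra with an inner product for which every $L_a$ is symmetric is a direct sum of simple ideals. Each of them is $\R$, a spin factor, or the algebra $\mathrm{Herm}_m(\K)$ of Hermitian matrices, where $m\ge3$ and $\K\in\{\R,\mathbb C,\mathbb H\}$, or $m=3$ and $\K=\mathbb O$.
\item\label{J4} (Hurwitz's theorem without a dimension hypothesis \cite{Ka}) A real unital algebra with an inner product norm satisfying $\|ac\|=\|a\|\|c\|$ has dimension at most $8$.
\end{enumerate}
A \emph{spin factor} is an algebra $\R1\oplus N$, where $N$ is an inner product space of dimension at least $2$ and $uv=(u\cdot v)1$ on $N$. Its atoms are the elements $\frac12(1+u)$ with $\|u\|=1$. The atoms of $\mathrm{Herm}_m(\K)$ form the projective space $\K P^{m-1}$.

\section{Geodesics in the Dual Space}\label{sec:geod}

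Throughout Sections \ref{sec:geod}--\ref{sec:jordan}, \emph{$X$ is a geodesically complete Hadamard space of index one without line factor}.

\subsection{Tangent spaces}

\begin{lem}\label{lem:planar}
Every line can be written as $\gamma(t)=c+te+f(t)n$, where $n\ne0$, $Q(e)=1$, $\pair en=Q(n)=0$, and $f$ is convex, Lipschitz and not affine. The function $h(y):=\pair{c-y}{n}$ is nonnegative and not identically zero on $X$, and
\begin{equation}\label{eq:dist}
\rho^2(y,\gamma(t))=Q(c-y)+2t\pair{c-y}{e}+t^2+2f(t)h(y).
\end{equation}
\end{lem}
\begin{proof}
Put $c=\gamma(0)$ and $e=\gamma(1)-\gamma(0)$. Since $\pair{\gamma(t)-c}{\gamma(s)-c}=ts$, the vectors $\gamma(t)-c-te$ are null, mutually orthogonal, and orthogonal to $e$. By \eqref{eq:L} they have the form $f(t)n$, and \eqref{eq:dist} follows.

Suppose that they all vanish. By \eqref{eq:dist}, the Busemann functions of the two ends of $\gamma$ are $\pm\pair{c-y}e$. Take the two rays from any $y\in X$ asymptotic to these ends. The $1$-Lipschitz function $\pair{c-\cdot}{e}$ decreases at unit speed along one and increases at unit speed along the other, so together they form a line. By \ref{H4}, $X$ has a line factor, contrary to assumption.

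Thus $n\neq0$, and $f$ is not affine because $f(0)=f(1)=0$. By nondegeneracy $h(y)\ne0$ for some $y$, and after changing the signs of $f$ and $n$ we have $h(y)>0$. Now \ref{H1} shows that $f$ is convex, and then that $h\ge0$ everywhere. Finally $f$ is Lipschitz because $t\mapsto\pair{\gamma(t)}{c-y}$ is.
\end{proof}

In particular, geodesics have one-sided velocities in $V$. For $y\ne x$ put $\log_xy:=\rho(x,y)\dot\gamma(0+)$, where $\gamma$ runs from $x$ to $y$, and put $\log_xx:=0$. Let $V_x$ be the span of $\log_xX$. We call $x$ \emph{regular} if $Q$ is positive definite on $V_x$, and \emph{singular} otherwise.

\begin{lem}\label{lem:log}
For each $x\in X$ we have $V=V_x\oplus V_x^\perp$. The projections $P_x$ and $N_x$ onto these summands satisfy
\begin{equation}\label{eq:log}
P_x(y-x)=\log_xy,\qquad Q(N_x(y-x))=0,\qquad\forall y\in X.
\end{equation}
Moreover, the following hold.
\begin{enumerate}[label=(\roman*)]
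\item Lines are differentiable at regular points.
\item If $x$ is singular, the geodesic rays from $x$ are exactly the half-lines $x+\R_+(y-x)$ with $y\in X\setminus\{x\}$.
\item There is at most one singular point.
\end{enumerate}
\end{lem}
\begin{proof}
By \ref{H2}, $\pair{\log_xy}{z-x}=\rho(x,y)\rho(x,z)\cos\angle_x(y,z)$. Applying this to the points of the segment from $x$ to $z$ and differentiating, we find that $\pair{\log_xy}{\log_xz}$ has the same value. Hence $z-x-\log_xz$ lies in $V_x^\perp$ and is null. The vectors $z-x$ span $V$, so $V=V_x+V_x^\perp$. The sum is direct because $V$ is nondegenerate. This proves \eqref{eq:log}.

(i) The two outgoing velocities of a line at $x$ are unit vectors of $V_x$ with product $-1$. If $x$ is regular, their sum is zero.

(ii) The nondegenerate space $V_x$ contains a vector of negative square. By \eqref{eq:L} and \eqref{eq:log}, $y-x=\log_xy$ for all $y$. So geodesics from $x$ are straight, and each of them extends to a ray.

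(iii) If $x\neq x'$ were singular, $X$ would be invariant under all homotheties of positive ratio centred at $x$ or $x'$. Composing two of them, we see that $y\mapsto y+\frac12(x'-x)$ is an isometry of $X$ of constant positive displacement. This is excluded by \ref{H4}.
\end{proof}

\subsection{Virtual points}

\begin{dfn}
A vector $w\in V$ is a \emph{virtual point} if $Q(N_y(w-y))=0$ for every regular $y\in X$. We then put $D_w(y):=Q(y-w)$ for $y\in X$.
\end{dfn}

Points of $X$ are virtual points by \eqref{eq:log}.

\begin{lem}\label{lem:virtual}
If $w$ is a virtual point, then $D_w\ge0$ and $\sqrt{D_w}$ is $1$-Lipschitz on $X$.
\end{lem}
\begin{proof}
At a regular point $y$ we have $D_w(y)=Q(P_y(y-w))\ge0$. The derivative of $D_w$ at $y$ along a line $\gamma$ is $2\pair{\dot\gamma}{P_y(y-w)}$, whose absolute value is at most $2\sqrt{D_w(y)}$. Both claims follow, since $D_w$ is continuous and at most one point is singular.
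\end{proof}

\begin{lem}\label{lem:hyperbola}
After a shift of its parameter, every line has a representation as in Lemma \ref{lem:planar} of the form
\[
\gamma(t)=c+te+\sqrt{t^2+b^2}\,n,\qquad b\ge0 .
\]
If $b=0$, then $\gamma(0)$ is singular. The function $h$ is $1$-Lipschitz. Each $\gamma^*(t):=c+te-\sqrt{t^2+b^2}\,n$ is a virtual point, and
\begin{equation}\label{eq:conj}
D_{\gamma^*(t)}(y)=\rho^2(y,\gamma(t))-4\sqrt{t^2+b^2}\,h(y)\ge0,\qquad\forall y\in X.
\end{equation}
\end{lem}
\begin{proof}
Start with the representation of Lemma \ref{lem:planar}. For regular $y$, the quadratic polynomial
\[
F_y(t,s):=Q\big(N_y(c-y+te+sn)\big)
\]
vanishes on the graph of $f$ by \eqref{eq:log}. The set $\{h>0\}$ is open and nonempty, so we can choose a regular $y$ in it. The coefficient of $s^2$ in $F_y$ is $-Q(P_yn)$. If it were zero, then $N_yn=n$, and $F_y$ would be $2h(y)s$ plus a polynomial in $t$. Then $f$ would be a Lipschitz polynomial, hence affine.

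We can therefore complete the square and get $(f-\ell)^2=q$, with $\ell$ affine and $q$ a nonnegative polynomial of degree at most two. As $f$ is convex and not affine, this forces $f(t)=\ell(t)+\lambda\sqrt{(t-t_0)^2+b^2}$ with $\lambda>0$. Shift the parameter, absorb $\ell$ into $c$ and $e$, and absorb $\lambda$ into $n$. This preserves the properties in Lemma \ref{lem:planar}. If $b=0$, then $\gamma$ is not differentiable at $0$, so $\gamma(0)$ is singular. Since $n=\lim_{t\to\infty}(\gamma(t)+\gamma(-t)-2\gamma(0))/(2t)$, the function $h$ is $1$-Lipschitz by \ref{H3}.

Now form $F_y$ with the new $c,e,n$ and any regular $y$. Modulo $s^2-t^2-b^2$ it equals $q_0(t)+q_1(t)s$ for some polynomials $q_0,q_1$. It vanishes for $s=\sqrt{t^2+b^2}$, which is not a rational function on $\R$. Hence $q_0=q_1=0$, and $F_y$ vanishes for $s=-\sqrt{t^2+b^2}$ too. So $\gamma^*(t)$ is a virtual point. The equality in \eqref{eq:conj} is a direct expansion, and the inequality is Lemma \ref{lem:virtual}.
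\end{proof}

Because $X$ need not be locally compact, the next statement requires a proof.

\begin{lem}\label{lem:exp}
If $x$ is regular, every unit vector of $V_x$ is the velocity at $x$ of a line.
\end{lem}
\begin{proof}
The null vectors $\nu(y):=N_x(y-x)$ span $V_x^\perp$, which contains a vector of negative square. Hence two of them, $\nu(z_1)$ and $\nu(z_2)$, are not orthogonal, and some linear combination $v_0$ of these two has $Q(v_0)=-1$. By \eqref{eq:L}, $\|v\|^2:=Q(v)+2\pair v{v_0}^2$ defines a norm on $V$, and $|Q(v)|\le\|v\|^2$.

Let $\gamma$ be a line through $x=\gamma(t_0)$ and $z_i$, written as in Lemma \ref{lem:hyperbola}. Then $\nu(z_i)$ is a multiple of $n$, and $t_0^2+b^2>0$ because $x$ is regular. Since $h(y)=\pair{x-y}n$, inequality \eqref{eq:conj} bounds $|\pair{y-x}{\nu(z_i)}|$ by a constant times $\rho^2(x,y)$. Thus, for some constant $C$,
\[
\|\nu(y)\|=\sqrt2\,|\pair{y-x}{v_0}|\le C\rho^2(x,y),\qquad\forall y\in X.
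\]

Let $y,z$ lie in the closed ball $B_r$ of radius $r$ about $x$, and let $\varphi$ be a linear functional of norm one. By Lemma \ref{lem:planar}, $\varphi\circ\nu$ is convex or concave along a line through $y$ and $z$. Its absolute value is at most $4Cr^2$ on the segment from $y$ to $z$ prolonged by $r$ at both ends. Therefore $|\varphi(\nu(y)-\nu(z))|\le8Cr\rho(y,z)$. Taking the supremum over $\varphi$ gives
\begin{equation}\label{eq:almost}
\big|Q(\log_xy-\log_xz)-\rho^2(y,z)\big|\le64C^2r^2\rho^2(y,z),\qquad\forall y,z\in B_r.
\end{equation}

The set $T:=\log_xX$ is invariant under real scalars, by geodesic completeness and Lemma \ref{lem:log}(i). For small $r$, \eqref{eq:almost} shows that $\log_xB_r=\{v\in T:Q(v)\le r^2\}$ is complete. So $T$ is closed in the inner product space $V_x$. Given $u,v\in T$, let $m_\varepsilon$ be the midpoint of two points with logarithms $\varepsilon u$ and $\varepsilon v$. By \eqref{eq:almost}, the distances from $\varepsilon^{-1}\log_xm_\varepsilon\in T$ to $u$ and to $v$ tend to half the distance between $u$ and $v$ as $\varepsilon\to0$. By the parallelogram law, these vectors converge to $\frac12(u+v)$. Hence $T$ is a linear subspace, and $T=V_x$.
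\end{proof}

Let $w$ be a virtual point, and let $y$ be regular with $D_w(y)>0$. A \emph{gradient line of $D_w$ at $y$} is a line $\tau$ with $\tau(0)=y$ and $\dot\tau(0)=P_y(y-w)/\sqrt{D_w(y)}$. One exists by Lemma \ref{lem:exp}.

\begin{lem}\label{lem:grad}
If such a line $\tau$ contains no singular point, then $D_w(\tau(t))=\big(t+\sqrt{D_w(y)}\big)^2$ for all $t\in\R$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:hyperbola}, $\tau(t)=y+t\dot\tau(0)+g(t)n$, where $n$ is null and orthogonal to $\dot\tau(0)$, and $g(t)>0$ for $t\ne0$. Thus
\[
D_w(\tau(t))=\big(t+\sqrt{D_w(y)}\big)^2+2g(t)\pair n{y-w}.
\]
As $\sqrt{D_w}$ is $1$-Lipschitz, the last term is nonpositive for $t>0$ and nonnegative for small $t<0$. Hence $\pair n{y-w}=0$.
\end{proof}

\section{The Cone Structure}\label{sec:cone}

\subsection{Existence of a vertex}

The following lemma is the heart of the proof. It will first produce the vertex and then determine the shape of the link.

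\begin{lem}\label{lem:key}
Let $w$ be a virtual point, and let $z\ne z'$ be zeros of $D_w$ on a line $\sigma$ that contains no singular point. Let $m$ be their midpoint. Then $D_w(m)>0$, and every gradient line of $D_w$ at $m$ contains a singular point.
\end{lem}
\begin{proof}
Write $\sigma(t)=c+te+\sqrt{t^2+b^2}\,n$ with $b>0$, let $h$ be the associated function, and put $r=\pair{w-c}n$. Expanding $Q(\sigma(t)-w)$ gives
\[
D_w(\sigma(t))=g(t)-\ell(t),\qquad g(t):=\big(\sqrt{t^2+b^2}-r\big)^2,
\]
with $\ell$ affine. So $\ell$ is a minorant of $g$ that touches it at two points. Since $g''(t)=2-2rb^2(t^2+b^2)^{-3/2}$, the function $g$ is strictly convex if $r\le b$. Hence $r>b$.

Put $a=\sqrt{r^2-b^2}$. The convex envelope of $g$ vanishes on $[-a,a]$ and is strictly convex on either side of this interval. Consequently $\ell=0$, and
\[
\{z,z'\}=\{\sigma(a),\sigma(-a)\},\qquad m=\sigma(0),\qquad \sqrt{D_w(m)}=r-b>0.
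\]

Suppose that a gradient line $\tau$ at $m$ contains no singular point, and let $y=\tau(t)$ with $t\ge0$. By Lemmas \ref{lem:grad} and \ref{lem:virtual}, both $\rho(y,z)$ and $\rho(y,z')$ are at least $t+r-b$. Applying \eqref{eq:dist} to $\sigma$ at $\pm a$ and $0$, we get
\[
(t+r-b)^2\le\tfrac12\big[\rho^2(y,z)+\rho^2(y,z')\big]=t^2+a^2+2(r-b)h(y).
\]
As $a^2=(r-b)(r+b)$, this says that $h(y)\ge t-b$. Together with \eqref{eq:conj} for $\sigma^*(0)$, it yields
\[
t-b\le h(\tau(t))\le\frac{t^2}{4b},\qquad\forall t\ge0 .
\]
The two bounds agree at $t=2b$. Since $h$ is $1$-Lipschitz, $h(\tau(t))=t-b$ for all $t\ge2b$. But $h\circ\tau$ is real analytic by Lemma \ref{lem:hyperbola}. Hence $h(m)=-b<0$, a contradiction.
\end{proof}

\begin{prop}\label{prop:vertex}
The space $X$ has a singular point.
\end{prop}
\begin{proof}
Suppose not. Take a line $\gamma$ as in Lemma \ref{lem:hyperbola}, and put $w=\gamma^*(0)$ and $z=\gamma(0)$. Choose $y$ with $h(y)>0$. By \eqref{eq:conj}, $D_w(z)=0$ and $\sqrt{D_w(y)}<\rho(y,z)$. There is a zero $z'$ of $D_w$ at distance $\sqrt{D_w(y)}$ from $y$, by Lemma \ref{lem:grad} (or trivially if $D_w(y)=0$). Then $z'\ne z$, and Lemma \ref{lem:key} gives a singular point.
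\end{proof}

From now on the singular point is the base point $0$. Put $Z:=\{x\in X:Q(x)=1\}$. By Lemma \ref{lem:log}(ii), $X=\R_+Z$, so $Z$ spans $V$. On $Z$ we have $|\pair xy|\le1$, and $\pair xy=1$ only if $x=y$. We call $x,x'\in Z$ \emph{opposite} if $\pair x{x'}=-1$. The lines through $0$ are the sets $\R_+x\cup\R_+x'$ with $x,x'$ opposite. For such a pair, $x+x'\ne0$ by Lemma \ref{lem:planar}.

If $y\in X\setminus\{0\}$, then $\log_y0=-y$, so $y\in V_y$. Thus \eqref{eq:log} gives
\begin{equation}\label{eq:conelog}
P_yp=y+\log_yp,\qquad Q(N_yp)=0,\qquad\forall p\in X.
\end{equation}
In particular, $-p$ is a virtual point for every $p\in X$.

\subsection{Planes and circles}

A \emph{plane} will mean a subset of $X$ of the form
\[
\Pi=\{\Psi(v):v\in E\},\qquad\Psi(v):=v+\phi(v)n.
\]
Here $E\subset V$ is a two-dimensional subspace on which $Q$ is positive definite, and $\phi$ is the square root of a positive definite quadratic form on $E$. The vector $n\neq0$ is null, orthogonal to $E$, and satisfies $\pair\cdot n\le0$ on $X$. The map $\Psi$ preserves $\pair\cdot\cdot$, so $\Pi$ is a convex subset of $X$ isometric to the Euclidean plane.

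\begin{lem}\label{lem:plane}
Every line that misses $0$ lies in a plane. In particular, any two distinct non-opposite points of $Z$ lie in a plane.
\end{lem}
\begin{proof}
Write the line as $\sigma(t)=c+te+\sqrt{t^2+b^2}\,n$ with $b>0$. The affine function $s\mapsto h(s\sigma(0))$ is nonnegative for $s\ge0$ and vanishes at $s=1$. Hence $\pair cn=h(0)=0$, and $\pair\cdot n=-h\le0$ on $X$. Moreover $Q(c+te)=Q(\sigma(t))>0$ for all $t$, so $E:=\spn\{c,e\}$ is two-dimensional and positive definite. Put $\phi(\alpha c+\beta e)=\sqrt{b^2\alpha^2+\beta^2}$. Then $\sigma(t)=\Psi(c+te)$, and since $X$ is a cone, $\Psi$ maps the half-plane $\alpha>0$ into $X$.

Any $v\in E\setminus\{0\}$ lies on an affine line $\Lambda\subset E$ that misses $0$ and meets this half-plane. An arc of the analytic curve $\Psi|_\Lambda$ is then a geodesic segment of $X$. No part of this arc is straight, so a line of $X$ extending it is analytic by Lemma \ref{lem:hyperbola}. The two curves coincide, and $\Psi(v)\in X$.
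\end{proof}

\begin{lem}\label{lem:opposite}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Let $x,y\in Z$ be distinct non-opposite points of a plane $\Pi$. If $p\in Z$ is opposite to both, then it is opposite to every point of $\Pi\cap Z$.
\item Any two opposite points of $Z$ have a common opposite.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The points $x,y$ are zeros of $D_{-p}$. Let $m\in\Pi$ be their midpoint, and put $\hat m=m/\sqrt{Q(m)}$. By Lemma \ref{lem:key}, a gradient line of $D_{-p}$ at $m$ passes through $0$. Hence $P_m(m+p)=m+P_mp$ is a multiple of $m$. By \eqref{eq:conelog}, $Q(P_mp)=1$, so $\pair p{\hat m}=\pair{P_mp}{\hat m}=\pm1$. We have $p\ne\hat m$, because $\pair x{\hat m}>0$ in the Euclidean plane $\Pi$. So $p$ is opposite to $\hat m$ as well.

Put $\lambda=-\pair pn\ge0$. On the unit circle of $E$, the inequality $\pair p{\Psi(v)}\ge-1$ reads $1+\pair pv\ge\lambda\phi(v)$, and equality holds at three points. Thus $(1+\pair pv)^2-\lambda^2\phi^2(v)$ is a nonnegative trigonometric polynomial of degree at most two with three multiple zeros. It vanishes identically, which proves (i).

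(ii) Let $x,x'$ be opposite. We first find a point $y\ne x'$ opposite to $x$. As $x+x'\ne0$, there is $z\in Z$ with $\pair z{x+x'}\ne0$, and $z\notin\{x,x'\}$. If $z$ is opposite to $x$, take $y=z$. Otherwise let $y$ be the opposite of $x$ in a plane through $x$ and $z$. Then $\pair z{x+y}=0$, so $y\ne x'$.

If $y$ is opposite to $x'$, we are done. Otherwise take a plane $\Pi$ through $x'$ and $y$. By (i), the opposite of $x'$ in $\Pi$ is also opposite to $x$.
\end{proof}

\begin{prop}\label{prop:circle}
For every plane, $\phi$ is constant on the unit circle of $E$.
\end{prop}
\begin{proof}
For a unit vector $v\in E$, the points $\Psi(v)$ and $\Psi(-v)$ are opposite and have sum $2\phi(v)n$. By Lemma \ref{lem:opposite}(ii), the minimum of $\pair\cdot{2\phi(v)n}$ on $Z$ is $-2$. This determines $\phi(v)$ independently of $v$.
\end{proof}

Rescaling $n$, we assume that this constant is $1$. Then $\Pi\cap Z$ is a \emph{circle}
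\[
x(\theta)=n+\cos\theta\,u+\sin\theta\,v,
\]
where $u,v$ is an orthonormal basis of $E$. With $x=x(0)$ and its opposite $x'=x(\pi)$, we have
\begin{equation}\label{eq:circle}
x(\theta)=\frac{1+\cos\theta}2\,x+\sin\theta\,v+\frac{1-\cos\theta}2\,x'.
\end{equation}
The vector $v$ is the velocity at $x$ of the line $\Psi(u+tv)$, so it lies in
\[
U_x:=V_x\cap x^\perp .
\]
Conversely, every unit vector of $U_x$ arises in this way. Indeed, it is the velocity of a line by Lemma \ref{lem:exp}. That line is not radial at $x$, so it misses $0$ and lies in a plane.

\section{The Jordan Product}\label{sec:jordan}

For $x\in Z$, let $W_x$ be the span of the points opposite to $x$. If $x'$ is such a point, then $P_xx'=-x$ by \eqref{eq:conelog}. Hence $U_x$ is orthogonal to $W_x$.

\begin{lem}\label{lem:trace}
There is a linear functional $\tr$ on $V$ that equals $1$ on $Z$. The form
\[
(a|c):=\tfrac12\big(\pair ac+\tr a\,\tr c\big)
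\]
is positive definite. For each $x\in Z$, the functional $\tr$ vanishes on $U_x$, and $V=\R x\oplus U_x\oplus W_x$ orthogonally with respect to $(\cdot|\cdot)$.
\end{lem}
\begin{proof}
Give $V\oplus\R$ the quadratic form $\tilde Q(v,s)=Q(v)+s^2$, and put $\tilde y=(y,1)$ for $y\in Z$. We claim that $\tilde Q$ is positive on each nonzero combination of $\tilde y_1,\dots,\tilde y_k$. Put $x=y_1$. By \eqref{eq:circle}, such a combination has the form $\alpha\tilde x+(v,0)+\tilde w$. Here $v\in U_x$, and $\tilde w$ is a combination of at most $k-1$ vectors $\tilde z$ with $z$ opposite to $x$. The three terms are mutually orthogonal, $\tilde Q(\tilde x)=2$, and $Q$ is positive definite on $U_x$. The claim follows by induction on $k$.

The span of all the $\tilde y$ projects onto $V$. It is not the whole of $V\oplus\R$, because $Q$ takes negative values. So it is the graph of a linear functional $\tr$. The remaining assertions follow from \eqref{eq:circle}.
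\end{proof}

From here on, orthogonality and symmetry refer to $(\cdot|\cdot)$. Two points of $Z$ are opposite exactly when they are orthogonal. For $x\in Z$, let $L_x$ be the operator with eigenvalues $1,\frac12,0$ on $\R x$, $U_x$, $W_x$, respectively.

\begin{prop}\label{prop:jordan}
There is a unique bilinear product on $V$ with $xa=L_xa$ for $x\in Z$ and $a\in V$. It makes $V$ a Jordan algebra in which all multiplication operators are symmetric.
\end{prop}
\begin{proof}
If $y=x(\theta)$ lies on a circle through $x=x(0)$, then \eqref{eq:circle} gives
\[
L_xy=\frac{1+\cos\theta}2\,x+\frac{\sin\theta}2\,v=\frac{x+y}2-\frac{1-\cos\theta}2\,n .
\]
This expression is symmetric in $x$ and $y$. So $L_xy=L_yx$, and the same is clear when $x,y$ are equal or opposite. For $a=\sum\alpha_ix_i$ with $x_i\in Z$, the operator $L_a:=\sum\alpha_iL_{x_i}$ satisfies $L_ay=L_ya$ for $y\in Z$, and therefore depends only on $a$. We obtain a commutative product $ac=L_ac$ with every $L_a$ symmetric.

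The operator $S_x:=I-8L_x+8L_x^2$ is $-I$ on $U_x$ and $I$ on $\R x\oplus W_x$. It is orthogonal, and it preserves $Z$, since it fixes the opposites of $x$ and sends $x(\theta)$ to $x(-\theta)$. It thus maps the decomposition of Lemma \ref{lem:trace} at $y$ to the one at $S_xy$. Hence $S_x$ is an automorphism of the algebra.

We next show that each commutator $[L_x,L_y]$ with $x,y\in Z$ is a derivation. If $x'$ is opposite to $x$, then $L_{x'}$ commutes with $S_x$ and annihilates $x$. Being symmetric, it preserves the three eigenspaces of $L_x$, so $[L_x,L_{x'}]=0$. By \eqref{eq:circle}, it remains to treat $[L_x,L_v]$. The automorphisms $S_{x(\theta)}S_x$ form a trigonometric polynomial in $\theta$ that equals $I$ at $\theta=0$. Its derivative there,
\[
\delta=8(L_xL_v+L_vL_x-L_v)S_x,
\]
is a derivation. Since $S_xv=-v$, the operator $L_v$ anticommutes with $S_x$. So its block from the $\lambda$-eigenspace to the $\mu$-eigenspace of $L_x$ vanishes unless exactly one of $\lambda,\mu$ equals $\frac12$. In both cases the corresponding block of $\delta$ is $8(\lambda-\mu)$ times that of $L_v$. Thus $\delta=8[L_v,L_x]$, as required.

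By bilinearity, $[L_a,L_c]$ is a derivation for all $a,c\in V$. Applying it to $a^2$ gives
\[
a(ca^2)-ca^3=2a\big(a(ca)-ca^2\big),
\]
where $a^3=aa^2$. That is, $3L_aL_{a^2}=L_{a^3}+2L_a^3$. The right side is symmetric, so $L_a$ and $L_{a^2}$ commute.
\end{proof}

\begin{lem}\label{lem:atoms}
The set $Z$ is the set of all atoms of $V$.
\end{lem}
\begin{proof}
Points of $Z$ are atoms by the definition of $L_x$. For the converse, consider first the span $\R n\oplus E$ of a circle. If $v\in E$ and $Q(v)=1$, then $n+v$ and $n-v$ are idempotents with product zero. It follows that $2n$ is a unit for $\R n\oplus E$, and that $v^2=\frac12Q(v)n$ for all $v\in E$. Hence the idempotents in this span are $0$, $2n$ and the points of the circle.

Now let $p$ be an atom, and choose $x\in Z$ with $\alpha:=(p|x)\ne0$. By \ref{J1},
\begin{equation}\label{eq:atom}
2p(px)-px=\lambda p
\end{equation}
for some $\lambda$. Taking the inner product with $p$ gives $\lambda(p|p)=\alpha$, so $\lambda\neq0$. If $p$ has no $U_x$-component, then $px=\alpha x$, and \eqref{eq:atom} gives $p\in\R x$. So $p=x$.

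Otherwise write $p=\alpha x+sv+w$, with $s\ne0$, $w\in W_x$, and $v\in U_x$ associated with a circle as in \eqref{eq:circle}. Then $px=\alpha x+\frac s2v$ and $v^2=\frac14(x+x')$. Also $wv\in U_x$, because $S_x(wv)=-wv$. Comparing $W_x$-components in \eqref{eq:atom}, we find $\lambda w=\frac14s^2x'$. So $p$ lies in the span of the circle. As $s\ne0$, it lies on the circle.
\end{proof}

The algebra $V$ may have infinite dimension and no unit. The next lemma reduces its study to the classical case. A \emph{frame} is a finite set of mutually opposite points of $Z$.

\begin{lem}\label{lem:local}
Every finite subset of $Z$ lies in $V_1(e)$, where $e$ is the sum of some frame. For any frame with sum $e$, the algebra $V_1(e)$ is a direct sum of ideals $V_1(e')$, with $e'$ running over the sums of the parts of a partition of the frame. Each of these ideals is $\R$, a spin factor, or one of the matrix algebras in \ref{J3}.
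\end{lem}
\begin{proof}
Let $e_1,\dots,e_m$ be a frame with sum $e$, and let $y\in Z$. The orthogonal projections $R_i$ onto $W_{e_i}$ commute, since the $L_{e_i}$ do. By \eqref{eq:circle} they map $X$ into $X$. Moreover $\tr a=(a|e_i)+\tr R_ia$ for all $a\in V$, and $R_ie_j=e_j$ for $i\ne j$. Hence $y':=R_1\cdots R_my$ lies in $X$, is orthogonal to every $e_i$, and has trace $\beta:=1-(y|e)$.

If $\beta\neq0$, enlarge the frame by $e_{m+1}:=y'/\beta$, which satisfies $(y|e_{m+1})=(y'|e_{m+1})=\beta$. In either case the sum $\bar e$ of the resulting frame has $(y|L_{\bar e}y)=(y|\bar e)=1=(y|y)$. By \ref{J1}, $y\in V_1(\bar e)$ and $V_1(e)\subset V_1(\bar e)$. Induction proves the first assertion.

For the rest, use \ref{J2} and write $\|a\|^2=(a|a)$. We have $V_{ii}=\R e_i$. For distinct $i,j,k$ and $a\in V_{ij}$, $c\in V_{jk}$, symmetry of $L_a$ gives
\[
a^2=\tfrac12\|a\|^2(e_i+e_j),\qquad a(ac)=\tfrac18\|a\|^2c,\qquad\|ac\|^2=\tfrac18\|a\|^2\|c\|^2.
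\]
So ``$V_{ij}\ne0$'' is an equivalence relation on the indices, and its classes split $V_1(e)$ into ideals. A class with one index gives $\R$, and a class with two gives a spin factor.

Suppose that $i,j,k$ are distinct and in one class. Choose $a_0\in V_{ij}$ and $c_0\in V_{jk}$ of norm one. The formulas above show that $\sqrt8L_{c_0}:V_{ij}\to V_{ik}$ and $\sqrt8L_{a_0}:V_{jk}\to V_{ik}$ are surjective isometries. Under these identifications, $(a,c)\mapsto\sqrt8\,ac$ becomes a product on $V_{ik}$ with multiplicative norm and with unit $\sqrt8\,a_0c_0$. By \ref{J4}, $\dim V_{ik}\le8$. The ideal is thus finite-dimensional, and \ref{J3} applies to it. It is simple because all its $V_{ij}$ are nonzero. It is a matrix algebra because it contains three orthogonal atoms.
\end{proof}

\section{Classification and Reflexivity}\label{sec:class}

We now drop the standing assumptions on $X$.

\begin{thm}\label{thm:main}
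For a geodesically complete Hadamard space $X$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $X$ has index one.
\item $X$ is isometric to $H\times C(Z)$, where $H$ is a real Hilbert space (possibly zero) and $Z$ is a model link containing three mutually opposite points.
\end{enumerate}
\end{thm}
\begin{proof}
Proposition \ref{prop:models} gives (ii)$\Rightarrow$(i). Assume (i). Splitting off a Hilbert factor preserves the index and geodesic completeness, so by \ref{H4} we may assume that $X$ has no line factor. By Section \ref{sec:cone} and Lemma \ref{lem:trace}, $X=\R_+Z$ and its metric is given by \eqref{eq:cone}. There is a line through $0$, so Lemma \ref{lem:opposite}(ii) gives three mutually opposite points. It remains to show that $Z$, with the kernel $(x|y)$, is a model link.

Call $Z\cap V_1(e')$ a \emph{block of rank} $\tr e'$ if $V_1(e')$ is one of the ideals in Lemma \ref{lem:local}. By Lemma \ref{lem:atoms} and \ref{J1}, the block is the set of all atoms of that ideal. The kernel on it is determined by the product, through $(2L_x^2-L_x)y=(x|y)x$. The block equals $\{y\in Z:(y|e')=1\}$, so it is closed in $X$ and hence complete. Therefore every block is an elementary link.

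Let $Z_0$ be a class of the equivalence relation on $Z$ generated by being non-opposite. Points in different classes are opposite, so it suffices to show that $Z_0$ is an elementary link. Each block is connected and so lies in one class. Conversely, every finite subset of $Z_0$ lies in a block. To see this, add to it finitely many chains of successively non-opposite points joining its elements, and apply Lemma \ref{lem:local}. Atoms in different ideals are opposite, so all these points fall into one ideal.

If a block with unit $e''$ contains a frame with sum $e'$, then $V_1(e')\subset V_1(e'')$ and $\|e''-e'\|^2=\tr e''-\tr e'$. So the blocks in $Z_0$ are directed by inclusion, and nested blocks of equal rank coincide. If their ranks are bounded, then $Z_0$ is itself a block and we are done.

Suppose that the ranks are unbounded. The blocks of rank at least four are projective spaces over some $\K\in\{\R,\mathbb C,\mathbb H\}$. For opposite points $x,x'$ of such a block, $\dim V_1(x+x')=2+\dim_\R\K$. By directedness, $\K$ is the same for all of them. Thus each finite subset of $Z_0$ carries a positive semidefinite Hermitian $\K$-valued kernel $G$ with $|G(x,y)|^2=(x|y)$, namely a Gram matrix of unit vectors. By Tychonoff's theorem, there is such a kernel on all of $Z_0$. It is the Gram kernel of a family of unit vectors in a Hilbert space $\mathcal H$ over $\K$. We obtain an isometric embedding $\iota$ of $Z_0$ into the projective space of $\mathcal H$.

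Any two points of $Z_0$ lie on a projective line $\Lambda$ of some block. Choose opposite points $x,x'\in\Lambda$. Every $y\in\Lambda$ satisfies $(y|x)+(y|x')=1$, so $\iota(\Lambda)$ lies in the projective line through $\iota(x)$ and $\iota(x')$. It fills that line, because an isometric embedding of a compact metric space into itself is onto. Hence $\iota(Z_0)$ is a projective subspace. It is closed because $Z_0$ is complete. So $Z_0$ is the projective space of a Hilbert space over $\K$.
\end{proof}

\begin{rmk}
The compact elementary links are the sets of atoms of the simple algebras in \ref{J3}. So the locally compact cones in Theorem \ref{thm:main} correspond to the Euclidean Jordan algebras of rank at least three. The algebra $\R^k$ gives the union of $k$ rays with a common origin. The exceptional algebra $\mathrm{Herm}_3(\mathbb O)$ gives a $17$-dimensional Hadamard space whose dual spans the Minkowski space $\R^{26,1}$.
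\end{rmk}

Following \cite{KC}, a bounded sequence $(x^k)$ is \emph{$w$-convergent} to $\bar x$ if $\pair{\vv{\bar xy}}{\vv{\bar xx^k}}\to0$ for every $y\in X$. The space is \emph{reflexive} if every bounded sequence has a $w$-convergent subsequence. All spaces of index zero are reflexive. In index one, reflexivity confines the failure of local compactness to the Hilbert factor.

\begin{cor}
A space $H\times C(Z)$ as in Theorem \ref{thm:main} is reflexive if and only if $Z$ is compact.
\end{cor}
\begin{proof}
In a product, $w$-convergence is coordinatewise. In $H$ it is weak convergence, and in any Hadamard space it is implied by metric convergence. So the product is reflexive if $Z$ is compact.

If $Z$ is not compact, there are $p\in Z$ and a sequence $(x^k)$ of opposites of $p$ without a convergent subsequence. This is clear if $Z$ has infinitely many members or contains an infinite-dimensional projective space. Otherwise one member is an infinite-dimensional sphere, and we take $p$ in another member. Such a member exists because a sphere has no three mutually opposite points.

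Suppose that a subsequence is $w$-convergent to $\bar x$ in $C(Z)$, and take the vertex as base point. Along this subsequence $\pair{x^k}v\to\pair{\bar x}v$ for every $v\in V$. Taking $v=p$ gives $\pair{\bar x}p=-1$, so $Q(\bar x)\ge1$ by \ref{H3}. Taking $v=\bar x$ gives $\rho^2(x^k,\bar x)\to1-Q(\bar x)\le0$. The subsequence therefore converges, a contradiction.
\end{proof}

\section*{Conclusion and Remarks}

Allowing the quasilinearization one negative square enlarges the class of Hilbert spaces in a rigid way. In the geodesically complete case, the only new factor is the cone over the atoms of a Jordan algebra. On its dual, the quasilinearization is $\pair ac=2(a|c)-\tr a\,\tr c$, a rank-one perturbation of an inner product.

Two problems are left open. Geodesic completeness cannot simply be omitted from Theorem \ref{thm:main}, since every non-flat closed convex subset of a space of index one again has index one.

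\begin{ques}
Is every Hadamard space of index one isometric to a closed convex subset of one of the spaces in Theorem \ref{thm:main}?
\end{ques}

For higher index there are further examples. The dual of the Euclidean cone over a finite spherical building spans a finite-dimensional space. Indeed, any two chambers lie in an apartment, so $\rho^2$ is a quadratic polynomial on the product of their cones.

\begin{ques}
Is every geodesically complete Hadamard space of finite index obtained, by products and one-point unions, from intervals, cones over model links and cones over spherical buildings?
\end{ques}

\end{document}
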